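\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\Acal{\mathcal A}
\def\Ecal{\mathcal E}
\def\Gcal{\mathcal G}
\def\Kcal{\mathcal K}
\def\Lcal{\mathcal L}
\def\Xcal{\mathcal X}
\def\bI{\mathbf I}
\def\tr{\mathop{\rm tr}}
\def\dist{{\rm dist}}
\def\vol{{\rm vol}}
\def\Cov{{\rm Cov}}

\begin{document}
\title{Self-Supervised Metric Learning in Arbitrary Multi-View Data:\\ Minimax Optimal Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distance learned from unlabeled multi-view data is known to improve the energy distance test for mean shifts in a linear factor model. We show that this approach is optimal among all tests, in every multi-view model. For an arbitrary latent variable and an arbitrary law of the views, there is a label-free distance whose energy test attains the minimax Hellinger detection radius up to a constant that does not depend on the model. The radius is an explicit function of the Kolmogorov widths of the set of downstream tasks. In total variation, the energy test is within a factor $\sqrt{\log(e/r)}$ of the optimal radius $r$, and this factor cannot be removed from our characterization. We then ask what the unlabeled data must contain. Pairs of views always yield the cube root of the optimal Hellinger radius, and in some models no method based on pairs can do better. With more views and a sufficiently rich feature map, a semidefinite program recovers the optimal radius from finitely many samples.
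\end{abstract}

\newpage

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Self-Supervised Metric Learning and Two-Sample Testing}

Two groups of complex objects are often compared through their pairwise distances. The energy distance test \citep{szekely} and the equivalent kernel test \citep{gretton,sejdinovic} are standard tools of this kind, and their power is decided by the distance supplied to them. Group labels are usually scarce, while repeated measurements or augmented copies of unlabeled samples may be plentiful. It is therefore attractive to learn the distance from such multi-view data and to save all the labels for the test.

\citet{wang} gave a statistical framework for this idea. The $j$th view of the $i$th sample is $X_{i,j}=BZ_i+\epsilon_{i,j}$, and a downstream label may depend on the latent variable $Z_i$ in any way. For Mahalanobis distances, Wang showed that metric learning targets the matrix $BB^T$, proposed the projection $UU^T$ onto the column space of $B$ as a better choice, and computed the smallest mean shift that the energy test detects with each. The analysis relies on the linear model, and extending it to nonlinear methods is left open there. It also compares the energy test only with other energy tests.

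Once the views are nonlinear and the groups may differ in more than their means, three questions arise. How small a difference could be detected by \emph{any} test if the multi-view model were completely known? Can a single distance, chosen before the labels are seen, do as well? What must the unlabeled data contain for that distance to be learned?

\subsection{Optimal Tests and Downstream Task}

Kernel tests are known to be minimax optimal over Sobolev balls \citep{schrab} and over ellipsoids aligned with the kernel \citep{bly,hagrass}. Kernels can also be trained on labeled data \citep{liu} or chosen without the labels \citep{biggs,tian}, but these works do not show that the learned kernel is the best use of a given latent structure. The theory of nonlinear self-supervised learning concentrates on prediction. It typically assumes that the label is nearly invariant or redundant across views and works with the kernel of positive pairs \citep{haochen,tosh,johnson,zhai}.

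The closest results concern signal detection in Gaussian noise. Kolmogorov widths determine the detection radius for ellipsoids \citep{baraud} and for quadratically convex sets that are invariant under coordinate sign changes \citep{lineykov}. They do not determine it for general symmetric convex sets \citep{baraud,jia}. For arbitrary sets of alternatives, the radius has been described by an optimization over priors \citep{apv,blocks}, which does not say when a distance-based statistic attains it. In estimation, linear rules are optimal up to a logarithm over a class of sets that includes linear images of cubes \citep{jn}, and \citet[Remark 2.3]{neykov} discusses the difficulty of removing logarithms from width-based bounds. Finally, the instance-optimal identity test of \citet{valiant} is a close relative of the special case in which a discrete latent variable is observed exactly. The alternatives generated by a multi-view model need not have any smoothness or coordinate symmetry. To our knowledge, their minimax radius has not been determined.

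\subsection{A Minimax Perspective}

We keep the conditional independence assumptions of \citet{wang} and discard the factor model. Each balanced label $Y\in\{-1,1\}$ has a regression function $\eta(x)=\EE(Y|X=x)$, and the $L^2$ norm of $\eta$ is equivalent to the Hellinger distance between the two groups. Let $\delta_k$ be the smallest error with which $k$ features linearly approximate all these functions. Our main result is that, with $s$ labeled observations,
$$
(\text{minimax detection radius})^2\ \asymp\ \min_{k\ge0}\left\{\delta_k^2+{\sqrt k\over s}\right\}
$$
in every multi-view model, and that an energy test attains this radius. The constants depend only on the permitted error probability. Thus no procedure can improve on self-supervised metric learning by more than a constant in the worst case over labels. This includes procedures that know the model and train classifiers or kernels on the labeled sample.

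The main difficulty is the lower bound, because the usual prior with independent signs requires coordinate symmetry. We use instead the fact that the regression functions form a linear image of a cube, up to centering. Such a set has volume comparable to that of an enclosing ellipsoid. From this we build a hard prior by projecting a Gaussian vector onto the set.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{cccc}
\hline\hline
Separation & Distance Built From & Radius of Energy Test & Result\\
\hline
Hellinger & law of all views & $r^\ast$ & Theorem~\ref{thm:hellinger}\\
total variation & law of all views & $r^\ast\sqrt{\log(e/r^\ast)}$ & Theorem~\ref{thm:tv}\\
Hellinger & law of two views & $(r^\ast)^{1/3}$ & Theorem~\ref{thm:pairs}\\
Hellinger & $m$ samples, $n$ views & $r^\ast+a_\psi+{1\over\sqrt n}+\sqrt{K_\psi+d/n\over m}$ & Theorem~\ref{thm:sdp}\\
\hline\hline
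\end{tabular}
\caption{Guarantees valid in every model, up to constants. Here $r^\ast$ is the minimax radius over all tests for the stated separation. The last row uses $d$ whitened features with approximation error $a_\psi$ and between-sample variance $K_\psi$.}
\label{tb:summary}
\end{table}

Table~\ref{tb:summary} lists the other results. The cube root in the third row cannot be improved. Hence the positive pairs used in contrastive learning do not in general contain enough information to choose the best distance, even when infinitely many are available.

Section~\ref{sc:model} sets up the model, and Section~\ref{sc:metric} defines the target distances. Their optimality is established in Section~\ref{sc:downstream}. Section~\ref{sc:learning} concerns learning from a limited number of views, and Section~\ref{sc:examples} works out two examples. The proofs are in the Supplementary Material.

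%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A General Model for Multi-View Data}
\label{sc:model}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A \emph{multi-view model} consists of a law $\nu$ for the latent variable and a Markov kernel $z\mapsto P_z$ into a view space $\Xcal$. Both spaces are standard Borel, and nothing else is required of them. The unlabeled data are $(X_{i,1},\ldots,X_{i,n})$, $i=1,\ldots,m$. The $Z_i$ are independent draws from $\nu$, and given the $Z_i$ the views $X_{i,j}$ are independent draws from $P_{Z_i}$. Let $P$ be the law of one view and define
$$
Tg(x)=\EE(g(Z)|X=x),\qquad T^\ast f(z)=\EE(f(X)|Z=z).
$$
These are adjoint contractions between $L^2(\nu)$ and $L^2(P)$. We write $\|\cdot\|_p$ for the $L^p(P)$ norm and $\|\cdot\|=\|\cdot\|_2$. The Euclidean norm is $|\cdot|$, the Frobenius (Hilbert--Schmidt) norm is $\|\cdot\|_F$, and $\Pi_V$ is the orthogonal projection onto $V$.

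The downstream data are $s$ independent copies $(X_1,Y_1),\ldots,(X_s,Y_s)$ of one view and a label, independent of the unlabeled data. As in the two-sample analysis of \citet{wang}, we assume
$$
Y\perp X\,|\,Z\qquad{\rm and}\qquad \PP(Y=1)=\PP(Y=-1)=1/2.
$$
The function $g(z)=\EE(Y|Z=z)$ is otherwise arbitrary. The regression function $\eta=Tg$ therefore ranges over the set of \emph{tasks}
$$
\Ecal=\left\{Tg:\ |g|\le1,\ \textstyle\int g\,d\nu=0\right\}.
$$
This set is convex and symmetric. It is also closed in $L^2(P)$, being the image of a weakly compact set. Under the task $\eta$ the two groups have laws $(1\pm\eta)P$. Their total variation distance is $\|\eta\|_1$, and their squared Hellinger distance $\int(2-2\sqrt{1-\eta^2})dP$ lies between $\|\eta\|^2$ and $2\|\eta\|^2$.

Fix $\epsilon\in(0,1)$ and $p\in\{1,2\}$. A possibly randomized test $\phi$ \emph{succeeds at radius $r$} if
$$
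\PP_0(\phi=1)+\sup_{\eta\in\Ecal,\ \|\eta\|_p\ge r}\PP_\eta(\phi=0)\le\epsilon,
$$
where an empty supremum is zero. The detection radius $r_p(\phi)$ is the infimum of such $r>0$. The minimax radius $r_p^\ast(s)$ is the infimum of $r_p(\phi)$ over all tests, which may use full knowledge of the model. Throughout, $c$ and $C$ are positive constants that depend at most on $\epsilon$ and may change from line to line.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Self-Supervised Metric Learning}
\label{sc:metric}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Metric Learning Against the Hardest Task}

A \emph{distance} in this paper has the form $D(x,x')=|\varphi(x)-\varphi(x')|^2$ for a square-integrable map $\varphi$ into a Euclidean space. With group sizes $s_+$ and $s_-$, the energy statistic is
\begin{align*}
E(D)={}&{2\over s_+s_-}\sum_{Y_i=1,\,Y_j=-1}D(X_i,X_j)-{1\over s_+(s_+-1)}\sum_{Y_i=Y_j=1}D(X_i,X_j)\\
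&-{1\over s_-(s_--1)}\sum_{Y_i=Y_j=-1}D(X_i,X_j).
\end{align*}
The \emph{energy test} rejects when the exact permutation $p$-value of $E(D)$ is at most $\epsilon/2$. It accepts if a group has fewer than two members. Its type I error is at most $\epsilon/2$ for every $D$, and we write $r_p(D)$ for its radius.

The two distances of \citet{wang} suggest how to choose $D$. In the factor model, the mean difference between groups is $\mu=B\theta$, and the signal in the energy statistic is proportional to $\mu^TM\mu$. Under the constraint $\|M\|_F\le1$, a multiple of $BB^T$ maximizes the \emph{average} signal over isotropic $\theta$. A multiple of $UU^T$ maximizes the \emph{worst} signal over mean differences of a given length. The second program makes sense in any model. For total variation it reads
\begin{equation}
\label{eq:program}
\tau(r)=\sup_{M\succeq0,\ \|M\|_F\le1}\ \inf_{\eta\in\Ecal,\ \|\eta\|_1\ge r}\langle\eta,M\eta\rangle,
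\end{equation}
where $M$ is an operator on $L^2(P)$, and $\tau(r)=\infty$ if there is no such task.

\begin{proposition}
\label{prop:dual}
The value $\tau(r)$ is the infimum of $\|M\|_F$ over finite convex combinations $M=\sum_aw_a\,\eta_a\otimes\eta_a$ with $\eta_a\in\Ecal$ and $\|\eta_a\|_1\ge r$. If $0<\tau(r)<\infty$, one such combination satisfies $\langle\eta,M\eta\rangle\ge\tau(r)\|M\|_F/2$ for every $\eta\in\Ecal$ with $\|\eta\|_1\ge r$.
\end{proposition}

This combination defines our first target distance,
$$
D_r(x,x')=\sum_aw_a\left(\eta_a(x)-\eta_a(x')\right)^2.
$$
It places two views far apart when the hardest tasks make different predictions for them.

\subsection{Isotropic Distance for Downstream Task}

For Hellinger separation, equal weights on a well-chosen subspace will suffice. If $e_1,\ldots,e_k$ is an orthonormal basis of $V\subset L^2(P)$, put
$$
D_V(x,x')=\sum_{a=1}^k\left(e_a(x)-e_a(x')\right)^2.
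$$
This is the nonlinear counterpart of the distance given by $UU^T$. Define the Kolmogorov widths of $\Ecal$ and the associated rate by
\begin{equation}
\label{eq:rate}
\delta_k=\inf_{\dim V\le k}\ \sup_{\eta\in\Ecal}\dist(\eta,V),\qquad R(s)^2=\min_{k\ge0}\left\{\delta_k^2+{\sqrt k\over s}\right\}.
\end{equation}
Taking a minimizing $k$, we can choose a space $V_s$ of dimension at most $k$ with
\begin{equation}
\label{eq:Vs}
\sup_{\eta\in\Ecal}\dist(\eta,V_s)\le R(s)\qquad{\rm and}\qquad \sqrt{\dim V_s}\le sR(s)^2.
\end{equation}
The second target distance is $D_{V_s}$.

Neither distance uses labels. The support function of $\Ecal$ at $f$ is $\min_b\EE|T^\ast f(Z)-b|$, and $T^\ast f(Z_i)$ is the limit of the view averages $n^{-1}\sum_jf(X_{i,j})$. So the law of the unlabeled views determines $\Ecal$.

A large width says only that linear approximation fails. The next theorem shows that, in a multi-view model, it also forces the existence of a random task that is large but has little correlation with any fixed function.

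\begin{theorem}
\label{thm:structure}
There is a universal constant $c_1>0$ with the following property. In any multi-view model, if $\delta_k>\rho>0$, then there are an integer $N>k$ and an odd map $F:\RR^N\to\Ecal$ such that
$$
\|F(u)\|\le2\rho,\qquad \|F(u)-F(v)\|\le{\rho\over\sqrt N}|u-v|,\qquad \EE\|F(\gamma)\|^2\ge c_1\rho^2
$$
for all $u,v\in\RR^N$, where $\gamma$ is a standard Gaussian vector.
\end{theorem}

The random task has the same order of size as the width, however large the other elements of $\Ecal$ may be. This is why no logarithm and no regularity condition on $(\delta_k)$ appear in the Hellinger result below.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Target Distance on Two-Sample Testing}
\label{sc:downstream}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section the target distances are treated as known.

\subsection{Hellinger Separation}

\begin{theorem}
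\label{thm:hellinger}
For every multi-view model and every $s\ge1$,
$$
cR(s)\le r_2^\ast(s)\le r_2(D_{V_s})\le CR(s).
$$
\end{theorem}

The lower bound holds in each model separately and applies to every test. All that a test can gain from knowing the model, up to a constant in the radius, is therefore carried by one distance.

It is useful to compare this with the spectral approach to contrastive learning. Replacing $|g|\le1$ by $\int g^2d\nu\le1$ enlarges $\Ecal$ to an ellipsoid, whose axes are the eigenfunctions of the positive-pair operator $TT^\ast$. This gives a valid upper bound on $\delta_k$, but the bound can be vacuous. In the second example of Section~\ref{sc:examples}, infinitely many eigenvalues equal one while $r_2^\ast(s)$ decays polynomially.

\subsection{Total Variation Separation}

Put $J(r)=r^2/\tau(r)\in[0,\infty]$. Rescaling the tasks in Proposition~\ref{prop:dual} shows that $J$ is nonincreasing. It plays the part that $\sqrt k$ plays in \eqref{eq:rate}.

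\begin{theorem}
\label{thm:tv}
Consider any multi-view model, and let $p=1$ and $r\in(0,1]$. If $0<J(r)<\infty$, the energy test with distance $D_r$ succeeds at radius $r$ whenever
$$
s\ge C{J(r)\over r^2}.
$$
Conversely, if any test succeeds at radius $r$, then
$$
s\ge c{J(u)\over r^2}\qquad\text{for every }u\ge64r\sqrt{\log(e/r)}.
$$
In particular, $\inf_Dr_1(D)\le Cr_1^\ast(s)\sqrt{\log(e/r_1^\ast(s))}$ for every $s$.
\end{theorem}

The last expression is read as zero when $r_1^\ast(s)=0$. In the two bounds on $s$, the logarithm enters only through the argument of $J$. It involves neither the dimension nor the number of latent states. It is nevertheless needed.

\begin{proposition}
\label{prop:log}
There are arbitrarily small $r$, and for each a finite multi-view model, such that some test succeeds at total variation radius $r$ with $s\le C\log^2(1/r)/r^2$, although
$$
J\left(cr\sqrt{\log(e/r)}\right)\ge r^{-1/50}.
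$$
\end{proposition}

So the converse in Theorem~\ref{thm:tv} fails by a polynomial factor if $\sqrt{\log(e/r)}$ is replaced by a function of smaller order.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Learning the Distance from Multi-View Data}
\label{sc:learning}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Distances Learned from Pairs of Views}

The population objective of \citet{wang}, like the usual contrastive objectives, depends on the model only through the joint law of two views. The following theorem determines how much this restriction can cost.

\begin{theorem}
\label{thm:pairs}
There is a distance $D$, depending only on $s$ and the law of $(X_{1,1},X_{1,2})$, such that in every multi-view model
$$
r_2(D)\le C\,r_2^\ast(s)^{1/3}.
$$
Conversely, for every $s$ there is a finite family of models with a common law of $(X_{1,1},X_{1,2})$ such that $r_2^\ast(s)\le Cs^{-1/2}$ in each of them, while any single test has $r_2(\phi)\ge s^{-1/6}/3$ in at least one.
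\end{theorem}

Two views thus suffice for uniform consistency whenever it is possible at all, but they do not suffice for the optimal rate. In the hard family, a rare type of sample cancels the correlation between views that the common samples create.

\subsection{Semidefinite Self-Supervised Metric Learning}

We now use $m$ samples with $n$ views each. Let $\psi:\Xcal\to\RR^d$ be a fixed feature map, such as a basis expansion or a wide hidden layer of a network. We learn a Mahalanobis distance on these features.

\begin{assumption}
\label{ap:features}
The features have been approximately whitened: $I_d/2\preceq\Cov(\psi(X))\preceq I_d$.
\end{assumption}

Whitening involves only the law of a single view, and no higher moments are assumed. Define
$$
a_\psi=\sup_{\eta\in\Ecal}\dist\left(\eta,{\rm span}\{1,\psi_1,\ldots,\psi_d\}\right),\qquad K_\psi=\tr\Cov\left(\EE(\psi(X)|Z)\right)\le d.
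$$
On a finite view space, whitened indicator features give $a_\psi=0$.

Algorithm~\ref{ag:metric} regards every assignment of labels to the unlabeled samples as a possible task. The term $\tr W$ bounds the signal that $M$ loses on the worst assignment, and $\|M\|_F/s$ measures the noise of the test. The rank of $M$ does not have to be specified. Related semidefinite relaxations are used for known constraint sets by \citet{jn} and \citet{lineykov2}.

\begin{algorithm}[h!]
\caption{Semidefinite Metric Learning in Multi-View Data}
\label{ag:metric}
\begin{algorithmic}
\REQUIRE Views $X_{i,j}$ for $i\le m$ and $j\le n$, features $\psi$, downstream sample size $s$.
\ENSURE A distance $\hat D$.
\STATE Compute $\bar\psi_i=n^{-1}\sum_j\psi(X_{i,j})$ and $\bar\psi=m^{-1}\sum_i\bar\psi_i$.
\STATE Form the $m\times d$ matrix $\Psi$ with rows $(\bar\psi_i-\bar\psi)^T/m$.
\STATE Find $(\hat M,\hat W)$ minimizing $\tr W+\|M\|_F/s$ subject to
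$$
0\preceq M\preceq I_d,\qquad W\text{ diagonal},\qquad W\succeq\Psi(I_d-M)\Psi^T.
$$
\STATE Return $\hat D(x,x')=(\psi(x)-\psi(x'))^T\hat M(\psi(x)-\psi(x'))$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:sdp}
In any multi-view model, under Assumption~\ref{ap:features},
$$
r_2(\hat D)\le C\left(r_2^\ast(s)+a_\psi+\Delta\right),
$$
where $\Delta\ge0$ is a function of the unlabeled data with
$$
\EE\Delta\le{1\over\sqrt n}+5\sqrt{K_\psi+d/n\over m}.
$$
\end{theorem}

Write $r=r_2^\ast(s)$ and suppose that $a_\psi\le r$. Then $n\ge1/r^2$ views of $m\ge K_\psi/r^2+d$ samples give the minimax radius in expectation, up to a constant. The number of features affects the unlabeled sample size but not the number of labels.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sc:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section the constants hidden in $\asymp$ may also depend on the fixed parameters of the example.

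\paragraph{Gaussian factor model} Let $X=BZ+N(0,\sigma^2I)$ with $Z\sim N(0,I_K)$ and $B^TB=\lambda I_K$, and put $\varrho^2=\lambda/(\lambda+\sigma^2)$. The operator $T$ maps a Hermite polynomial of degree $l$ in $Z$ to $\varrho^l$ times the same polynomial in $U^TX/\sqrt{\lambda+\sigma^2}$. The centered polynomials in $U^TX$ of degree at most $l$ form a space of dimension $k_l={K+l\choose K}-1$, so $\delta_{k_l}\le\varrho^{l+1}$.

A space of smaller dimension is orthogonal to one such polynomial $f$ with $\|f\|=1$. Gaussian hypercontractivity gives $\EE|T^\ast f|\ge3^{-l}(\EE(T^\ast f)^2)^{1/2}\ge(\varrho/3)^l$. Hence $\delta_k\ge(\varrho/3)^l/2$ for $k<k_l$. For fixed $K$ and $\varrho\in(0,1)$, Theorem~\ref{thm:hellinger} gives
$$
r_2^\ast(s)\asymp(\log s)^{K/4}/\sqrt s
$$
in any ambient dimension. Arbitrary differences between the groups can thus be detected at nearly the parametric rate. By contrast, when $g$ is even the groups have equal means, and the energy statistic of every Mahalanobis distance on $X$ has mean zero.

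\paragraph{Latent classes with a long tail} Let $Z$ take the value $j\ge1$ with probability $\nu_j\asymp j^{-1-a}$, where $a>0$, and let the $P_j$ have disjoint supports. All nonzero eigenvalues of $TT^\ast$ equal one, whatever $a$ is. The first $k$ class indicators give $\delta_k^2\le\sum_{j>k}\nu_j\asymp k^{-a}$.

For the reverse bound, split the classes $k+1,\ldots,5k$ into $2k$ pairs. On the $i$th pair take a centered, classwise constant function $f_i$ with $\|f_i\|_\infty=1$. Every sum $\sum_i\pm f_i$ is a task. Averaged over the signs, its squared distance from any $k$-dimensional space is at least $k\min_i\|f_i\|^2\asymp k^{-a}$. Therefore $r_2^\ast(s)\asymp s^{-a/(2a+1)}$, a rate that the spectrum does not reveal.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For two-sample testing, learning a distance first and looking at the labels afterwards is minimax optimal in every multi-view model. The loss is a constant in Hellinger distance and at most a square-root logarithm in total variation. The right distance solves a worst-case version of the metric learning program, and in general it cannot be found from pairs of views alone.

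The results assume balanced groups and a common population for the labeled and unlabeled data. The finite-sample guarantee covers Hellinger separation with a given feature map, and we have not shown that its requirements on $m$ and $n$ are necessary. Whether some distance makes $k$-means or $k$-nearest neighbors optimal in the same generality remains open.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\def\thesection{S\arabic{section}}
\def\theequation{S\arabic{equation}}

\begin{center}
\textbf{\LARGE Supplementary Material}
\end{center}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Classical Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Below, $\gamma$ is a standard Gaussian vector and $\BB$ is the unit ball of the Hilbert space at hand. A prime on a random object denotes an independent copy. We use four published results.

\begin{itemize}
\item \emph{Gaussian concentration} \citep[Chapter 5]{blm}. If $h$ is $\ell$-Lipschitz, then $\EE\exp(h(\gamma)-\EE h(\gamma))\le e^{\ell^2/2}$. If $h$ is also odd, then $\EE\cosh h(\gamma)\le e^{\ell^2/2}$.
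\item \emph{Anderson's inequality} \citep{anderson}. If $\xi_1,\xi_2$ are centered Gaussian vectors with $\Cov(\xi_1)\preceq\Cov(\xi_2)$, then $\PP(\xi_1\in\Kcal)\ge\PP(\xi_2\in\Kcal)$ for every closed symmetric convex set $\Kcal$.
\item \emph{Urysohn's inequality} \citep[Chapter 1]{agm}. For a convex body $\Lcal\subset\RR^l$, we have $\EE\sup_{y\in\Lcal}\langle y,\gamma\rangle\ge(\vol\,\Lcal/\vol\,\BB)^{1/l}\,\EE|\gamma|$.
\item \emph{The little Grothendieck theorem} \citep[Section 5]{pisier}. If $S$ is a bounded operator from a Hilbert space to $L^1(\nu)$, there is a probability density $w$ with $\int(Sf)^2/w\,d\nu\le(\pi/2)\|S\|^2\|f\|^2$ for all $f$, where $0/0=0$. In matrix form, every $m\times m$ matrix $Q\succeq0$ has a diagonal majorant $W\succeq Q$ with $\tr W\le(\pi/2)\max_{g\in[-1,1]^m}g^TQg$.
\end{itemize}

We also use that the nearest-point map onto a closed symmetric convex set is odd and $1$-Lipschitz. Three auxiliary lemmas are proved in Section~\ref{sc:lemma}.

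%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Proof of Proposition~\ref{prop:dual}}

Assume that some task has $\|\eta\|_1\ge r$, since otherwise both quantities are infinite. Let $M_0$ be the point of least Frobenius norm in the closed convex hull of $\{\eta\otimes\eta:\eta\in\Ecal,\ \|\eta\|_1\ge r\}$, and put $t=\|M_0\|_F$. For any feasible $M$, the infimum in \eqref{eq:program} is at most $\tr(MM_0)\le t$. Thus $0\le\tau(r)\le t$.

If $t>0$, minimality of $M_0$ gives $\langle\eta,M_0\eta\rangle\ge t^2$ for all these tasks. Taking $M=M_0/t$ shows that $\tau(r)=t$. Since $\|\eta\otimes\eta\|_F\le1$, any finite combination close enough to $M_0$ has the last property in the statement. \qed

\subsection{Proof of Theorem~\ref{thm:structure}}

\paragraph{Step 1: finitely many latent cells} Take a refining sequence of finite partitions that generates the $\sigma$-field of the latent space. Let $\Ecal_j$ consist of the tasks $Tg$ with $g$ constant on the cells of the $j$th partition. These sets increase, and their union is dense in $\Ecal$ by martingale convergence.

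Suppose that every $\Ecal_j$ lies within $\rho$ of a space of dimension at most $k$. Let $e_{j,1},\ldots,e_{j,k}$ be an orthonormal basis of that space, padded with zeros. Pass to a subsequence along which $e_{j,a}\to e_a$ weakly for each $a$. In the limit,
$$
\sum_a\langle\eta,e_a\rangle^2\ge\|\eta\|^2-\rho^2\quad(\eta\in\Ecal),\qquad \sum_a\langle f,e_a\rangle^2\le\|f\|^2\quad(f\in L^2(P)).
$$
With $V={\rm span}(e_1,\ldots,e_k)$ and $f=\Pi_V\eta$, this gives $\dist(\eta,V)\le\rho$, which contradicts $\delta_k>\rho$. So we may fix $j$ such that $\Ecal_j$ is not within $\rho$ of any space of dimension at most $k$.

\paragraph{Step 2: choice of a subspace} Choose $N\ge0$ and $\eta_1,\ldots,\eta_N\in\Ecal_j$ to maximize
$$
\rho^{-2N}\det\left(\langle\eta_a,\eta_b\rangle\right)_{a,b\le N},
$$
where the empty determinant is one. A maximizer exists because $\Ecal_j$ is compact and finite-dimensional. The maximum is at least one, so the $\eta_a$ are linearly independent. Let $H$ be their span.

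Appending a task multiplies the objective by its squared distance from $H$, divided by $\rho^2$. Hence
\begin{equation}
\label{eq:residual}
\dist(\eta,H)\le\rho\qquad\text{for all }\eta\in\Ecal_j,
\end{equation}
and so $N>k$. Deleting $\eta_a$ cannot increase the objective either, so $\eta_a$ is at distance at least $\rho$ from the span of the others. Equivalently, the dual basis $f_1,\ldots,f_N$ of $H$, defined by $\langle f_a,\eta_b\rangle=\bI(a=b)$, satisfies $\|f_a\|\le1/\rho$. We identify $H$ isometrically with $\RR^N$.

\paragraph{Step 3: a large section at scale $\rho$} Let
$$
\Kcal=\{\Pi_HTg:\ |g|\le1,\ g\text{ constant on the cells}\}.
$$
This is a finite sum of symmetric segments, and it contains every $\eta_a$. By Lemma~\ref{lm:zonotope} there is a positive definite $A$ on $H$ with $\Kcal\subset A\BB$ and $\PP(A\gamma/\sqrt N\in\Kcal)\ge e^{-N}$. Since $\|A^{-1}\eta_a\|\le1$,
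$$
\tr A^{-1}=\sum_a\langle A^{-1}\eta_a,f_a\rangle\le N/\rho.
$$
So the eigenvectors of $A$ with eigenvalue at least $\rho/2$ span a space $W$ of dimension $l\ge N/2$. Put
$$
\sigma={\rho\over2\sqrt N},\qquad \xi=\sigma\Pi_W\gamma,\qquad \Lcal=\Kcal\cap W\cap2\rho\BB.
$$
Because $\Cov(\xi)\preceq A^2/N$, Anderson's inequality gives $\PP(\xi\in\Kcal)\ge e^{-N}$. Gaussian concentration gives $\PP(\|\xi\|>2\rho)\le\PP(|\gamma|>4\sqrt N)\le e^{-9N/2}$. Therefore
$$
\PP(\xi\in\Lcal)\ge e^{-2N}\ge e^{-4l}.
$$
The density of $\xi$ on $W$ is at most $(2\pi\sigma^2)^{-l/2}$, and the unit ball of $W$ has volume at most $(2\pi e/l)^{l/2}$. It follows that $(\vol\,\Lcal/\vol\,\BB)^{1/l}\ge e^{-9/2}\sigma\sqrt l$, with volumes taken in $W$. We also have $\EE\|\xi\|\ge\sigma\sqrt{2l/\pi}$ and $\sigma^2l\ge\rho^2/8$. Urysohn's inequality now yields
\begin{equation}
\label{eq:width}
\EE\sup_{y\in\Lcal}\langle y,\xi\rangle\ge c_2\rho^2
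\end{equation}
for a universal $c_2\in(0,1)$.

\paragraph{Step 4: projection onto the tasks} Let $F(\gamma)$ be the point of $\Ecal\cap2\rho\BB$ nearest to $\xi$. Projected Gaussian vectors were used as priors for cones by \citet{wwg}. The map $F$ is odd, $\sigma$-Lipschitz and bounded by $2\rho$. It remains to bound its size from below.

Let $y=\Pi_HTg\in\Lcal$ and put $\eta=T(g-\int g\,d\nu)/2\in\Ecal_j$. The space $H$ is orthogonal to constants, so $\Pi_H\eta=y/2$. Together with \eqref{eq:residual}, this gives $\|\eta\|^2\le2\rho^2$. For $t\in[0,1]$ we thus have $\|\xi-F\|\le\|\xi-t\eta\|$, and expanding the squares shows that
$$
2\langle F,\xi\rangle\ge t\langle y,\xi\rangle-2t^2\rho^2.
$$
Take $t=c_2/4$, maximize over $y$ and use \eqref{eq:width}. We obtain $\EE\langle F,\xi\rangle\ge c_2^2\rho^2/16$. Since $\EE\|\xi\|^2\le\rho^2/4$, the Cauchy--Schwarz inequality gives $\EE\|F\|^2\ge c_2^4\rho^2/64$. \qed

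\subsection{Proof of Theorem~\ref{thm:hellinger}}

\subsubsection{Upper bound}
Apply Lemma~\ref{lm:power} with $\varphi$ an orthonormal basis of a space $V$. Then $|\mu|^2=\|\eta\|^2-\dist(\eta,V)^2$ and $\Gamma\preceq I$. Hence
\begin{equation}
\label{eq:DV}
r_2(D_V)^2\le\sup_{\eta\in\Ecal}\dist(\eta,V)^2+C_0{\sqrt{\dim V}\over s}.
\end{equation}
This also holds for $V=\{0\}$, because no task has norm above $\delta_0$. Now use \eqref{eq:Vs}.

\subsubsection{Lower bound}
We may assume that $\rho=R(s)/2$ is positive. Let $k=\lfloor s^2\rho^4\rfloor$. By \eqref{eq:rate}, $\delta_k^2\ge4\rho^2-\sqrt k/s>\rho^2$. Theorem~\ref{thm:structure} supplies a map $F$ with $N>s^2\rho^4$. Since $\|F\|\le2\rho$, the event
$$
\Acal=\{\|F(\gamma)\|^2\ge c_1\rho^2/2\}
$$
has probability at least $c_1/8$. It is invariant under $\gamma\mapsto-\gamma$.

Let $\zeta=tF(\gamma)\in\Ecal$ with $t\in(0,1]$. For fixed $\gamma'$, the function $\gamma\mapsto s\langle\zeta,\zeta'\rangle$ is odd, with Lipschitz constant at most $2st^2\rho^2/\sqrt N\le2t^2$. So
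$$
\EE\cosh(s\langle\zeta,\zeta'\rangle)-1\le e^{2t^4}-1.
$$
Choose $t$, depending only on $\epsilon$, such that $(8/c_1)^2(e^{2t^4}-1)\le(1-\epsilon)^2$. By Lemma~\ref{lm:mixture}, no test succeeds at radius $t\rho\sqrt{c_1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

\subsubsection{Upper bound}
Take $M$ from Proposition~\ref{prop:dual} and $\varphi=(\sqrt{w_a}\,\eta_a)_a$. In Lemma~\ref{lm:power} we then have $|\mu|^2=\langle\eta,M\eta\rangle$ and $\|\Gamma\|_F=\|M\|_F$. The test therefore succeeds once $s\ge2C_0/\tau(r)=2C_0J(r)/r^2$.

\subsubsection{Lower bound}
We may assume that $\tau(u)<\infty$. Fix $\kappa>\tau(u)$. By Proposition~\ref{prop:dual}, there are finitely many tasks $\eta_a=Tg_a$ and convex weights $w_a$ with $\|\eta_a\|_1\ge u$ and $\|\sum_aw_a\eta_a\otimes\eta_a\|_F\le\kappa$.

\paragraph{Step 1: a Gaussian alternative} Define $Sv=\sum_a\sqrt{w_a}\,v_a\eta_a$. The eigenvalues $\sigma_j$ of $S^\ast S$ satisfy $\sum_j\sigma_j^2\le\kappa^2$, and
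$$
\EE\|S\gamma\|_1=\sqrt{2\over\pi}\int\Big(\sum_aw_a\eta_a^2\Big)^{1/2}dP\ge{3u\over4}.
$$
Let $\Pi$ project onto the eigenvectors with $\sigma_j\le16\kappa^2/u^2$, and put $\xi=S\Pi\gamma$. The discarded eigenvalues sum to at most $u^2/16$, so $\EE\|\xi\|_1\ge u/2$. Minkowski's inequality gives $\EE\|\xi\|_1^2\le(\pi/2)(\EE\|\xi\|_1)^2$. By the Paley--Zygmund inequality,
$$
\PP(\|\xi\|_1\ge u/4)\ge{1\over2\pi}>0.15.
$$

\paragraph{Step 2: projection onto the tasks} Let $L=4\sqrt{\log(e/r)}$. Let $F$ be the point of $2L\Ecal$ nearest to $\xi$, and put $h=\xi-F$. Both $\xi$ and $F$ are odd, $(4\kappa/u)$-Lipschitz functions of $\gamma$.

We have $\xi=TG$, where $G(z)=\sum_a\sqrt{w_a}\,g_a(z)(\Pi\gamma)_a$. Each $G(z)$ is centered Gaussian with variance at most one, and $\int G\,d\nu=0$. Let $G_L$ be $G$ clipped to $[-L,L]$. Then $T(G_L-\int G_L\,d\nu)\in2L\Ecal$, so
$$
\EE\|h\|^2\le\EE\int(G-G_L)^2d\nu\le\EE(|\gamma_1|-L)_+^2\le e^{-L^2/2}=(r/e)^8\le e^{-8}u^2.
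$$
Thus $\PP(\|h\|>u/8)\le64e^{-8}<0.05$. The event
$$
\Acal=\{\|\xi\|_1\ge u/4,\ \|h\|\le u/8\}
$$
has probability at least $0.1$ and is invariant under $\gamma\mapsto-\gamma$. Put $\zeta=8rF/u$. Since $u\ge16rL$, we have $\zeta\in\Ecal$. On $\Acal$ we have $\|\zeta\|_1\ge r$.

\paragraph{Step 3: the second moment} Let $\lambda=64sr^2/u^2$, so that
$$
s\langle\zeta,\zeta'\rangle=\lambda\left(\langle\xi,\xi'\rangle-\langle\xi,h'\rangle-\langle h,F'\rangle\right).
$$
By convexity, $\cosh(s\langle\zeta,\zeta'\rangle)-1$ is at most the average of the three nonnegative quantities $\cosh(3\lambda x)-1$, where $x$ runs over these inner products. If $\lambda\kappa\le1/5$, the first satisfies
$$
\EE\cosh(3\lambda\langle\xi,\xi'\rangle)\le\prod_j(1-9\lambda^2\sigma_j^2)^{-1/2}\le e^{9\lambda^2\kappa^2}.
$$
For fixed $\gamma'$ in $\Acal'$, the function $\gamma\mapsto\langle\xi,h'\rangle$ is odd and $(\kappa/2)$-Lipschitz. The conditional expectation of $\cosh(3\lambda\langle\xi,h'\rangle)$ is therefore at most $e^{9\lambda^2\kappa^2/8}$. The same holds for $\langle h,F'\rangle$ with $\gamma$ fixed in $\Acal$. Hence
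$$
\EE\left[(\cosh(s\langle\zeta,\zeta'\rangle)-1)\bI_{\Acal}\bI_{\Acal'}\right]\le e^{9\lambda^2\kappa^2}-1.
$$
By Lemma~\ref{lm:mixture}, success at radius $r$ requires $\lambda\kappa\ge c$. Letting $\kappa\downarrow\tau(u)$ gives $s\ge cJ(u)/r^2$.

\subsubsection{Comparison of the radii}
Suppose that some test succeeds at radius $r\le1$, and take $u=C'r\sqrt{\log(e/r)}$ with $C'\ge64$ large. The lower bound gives $s\ge cJ(u)/r^2\ge2C_0J(u)/u^2$. If $J(u)>0$, the energy test with $D_u$ succeeds at radius $u$. If $J(u)=0$, there are no alternatives at that radius and every energy test succeeds. Let $r\downarrow r_1^\ast(s)$. The remaining case $r_1^\ast(s)=1$ is immediate because $r_1(D)\le1$ for all $D$. \qed

\subsection{Proof of Proposition~\ref{prop:log}}

\paragraph{Step 1: the model} Let $q$ be a large power of two and set
$$
d=2^q,\qquad N=d^5,\qquad \beta=N^{-4},\qquad b=\beta/\sqrt q,\qquad r=6b.
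$$
Evaluate a uniformly random polynomial of degree at most three at the $d$ points of the field $\mathbb F_d$, and apply a fixed map onto $\{1,\ldots,q\}\times\{-1,1\}$ whose fibers have equal size. This produces four-wise independent uniform pairs $(l_j,\sigma_j)$, $j\le d$. The latent variable consists of this polynomial and an independent uniform $v\in\{-1,1\}^q$, so it is uniform on $N$ points. Put $a_j=\sigma_jv_{l_j}$. The functions $1,a_1,\ldots,a_d$ are orthonormal in $L^2(\nu)$. Let $Q$ be the $N\times N$ orthogonal projection matrix onto their orthogonal complement.

Given $Z=z$, a view is drawn with probability $1-b$ from the density $1+\beta\sum_ja_j(z)x_j$ on $\{-1,1\}^d$. Otherwise it is drawn from the density $1+Q_{zx}$ on $\{1,\ldots,N\}$. Both densities are with respect to the uniform law. A centered $g$ can be written as $g=\sum_j\theta_ja_j+Qg$, and then
$$
\eta(x)=\beta\,\theta^Tx\ \text{ on }\{-1,1\}^d,\qquad \eta(x)=(Qg)_x/N\ \text{ on }\{1,\ldots,N\}.
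$$
The choices $g=a_j$ give $d$ orthogonal tasks with $\|\eta\|_1\ge\beta/2$ and $\|\eta\|\le\beta$. By Proposition~\ref{prop:dual}, $J(\beta/2)\ge\sqrt d/4$. For large $q$ this exceeds $r^{-1/50}$. Moreover $\beta/2=r\sqrt q/12$ and $q\asymp\log(1/r)$, so monotonicity of $J$ gives the stated bound.

\paragraph{Step 2: every alternative has a large coordinate} If $\|\eta\|_1\ge r$, then $\beta|\theta|+b\ge6b$, so $|\theta|\ge5/\sqrt q$. We claim that
\begin{equation}
\label{eq:either}
\max_x|(Qg)_x|>1\qquad\text{or}\qquad\max_j|\theta_j|>|\theta|/\sqrt q\ge5/q.
\end{equation}
Suppose not. Then $|\sum_j\theta_ja_j|\le2$ everywhere. The variables $y_l=\sum_j\theta_j\sigma_j\bI(l_j=l)$ satisfy
$$
\EE y_l^2={|\theta|^2\over q},\qquad \EE y_l^4\le{3|\theta|^4\over q^2}+{1\over q}\sum_j\theta_j^4\le{4|\theta|^4\over q^2}.
$$
H\"older's inequality gives $\EE|y_l|\ge|\theta|/(2\sqrt q)$. Since $\max_v\sum_j\theta_ja_j=\sum_l|y_l|$, we obtain $2\ge\sqrt q\,|\theta|/2\ge5/2$, a contradiction.

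\paragraph{Step 3: the test} In the first case of \eqref{eq:either}, one of the $N$ variables $Y\bI(X=x)$ has mean at least $b/N^2$ in absolute value. Each has variance at most $b/N$. In the second case, the product of $Y$ with one of the $d$ coordinates of $X$, set to zero off the cube, has mean at least $2\beta/q$ in absolute value. All these means vanish under the null.

Reject when the absolute value of some sample mean exceeds half of its bound. Use Chebyshev's inequality for the first family, Hoeffding's inequality for the second, and a union bound. The test succeeds once $s\ge C(N^4/b+q^3/\beta^2)$, and this quantity is at most $Cq^2/r^2$. \qed

\subsection{Proof of Theorem~\ref{thm:pairs}}

\subsubsection{Upper bound}
Let $A\subset\Xcal$ be measurable, and let $V\subset L^2(P)$ be a space of functions vanishing off $A$. Say that $(A,V)$ \emph{has size at most $\beta$} if $P(A^c)\le\beta$, $\sqrt{\dim V}\le s\beta$, and
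$$
\EE f(X_{1,1})f(X_{1,2})=\int(T^\ast f)^2d\nu\le\beta\|f\|^2
$$
for all $f\perp V$ vanishing off $A$. This property depends only on $s$ and the law of two views, and $(\emptyset,\{0\})$ has size at most one. Choose a pair whose size is within $1/s$ of the infimum, and use $D=D_V$.

Suppose that $(A,V)$ has size at most $\beta$. For a task $\eta=Tg$, the function $f=\bI_A\eta-\Pi_V\eta$ vanishes off $A$ and is orthogonal to $V$. So
$$
\|f\|^2=\langle f,\eta\rangle=\int g\,T^\ast f\,d\nu\le\sqrt\beta\,\|f\|.
$$
Hence $\dist(\eta,V)^2\le2\beta$, and \eqref{eq:DV} gives $r_2(D_V)^2\le C\beta$.

Write $R=R(s)\le1$. If $k=0$ minimizes \eqref{eq:rate}, then $R=\delta_0$ and every energy test has radius at most $R$. Otherwise $1/s\le R^2$, and by Theorem~\ref{thm:hellinger} it suffices to find a pair of size at most $8t$, where $t=R^{2/3}$.

Let $V_1$ be the span of $V_s$ and the constants. For $f\perp V_1$, centering $g$ and using \eqref{eq:Vs} gives
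$$
\int|T^\ast f|\,d\nu=\sup_{|g|\le1}\langle f,Tg\rangle\le2R\|f\|.
$$
By the little Grothendieck theorem, there is a density $w$ with $\int(T^\ast f)^2/w\,d\nu\le2\pi R^2\|f\|^2$ for all such $f$. Put
$$
b(x)=\PP(w(Z)>t^{-2}\,|\,X=x),\qquad A=\{b\le t\},\qquad V=\bI_AV_1.
$$
Two applications of Markov's inequality give $P(A^c)\le t$. Also $\sqrt{\dim V}/s\le R^2+1/s\le2t$. If $f$ vanishes off $A$ and $f\perp V$, then $f\perp V_1$. Split the latent space according to whether $w\le t^{-2}$, and use $(T^\ast f)^2\le T^\ast(f^2)$ on the part where $w>t^{-2}$. This yields
$$
\int(T^\ast f)^2d\nu\le2\pi R^2t^{-2}\|f\|^2+\int f^2b\,dP\le8t\|f\|^2,
$$
as required.

\subsubsection{Lower bound}
Let $t=s^{-1/3}$ and define $q$ by $q/2=(1-q)t^2$. The view space consists of a blank symbol and the set $S=\{1,\ldots,d\}\times\{-1,1\}$. Let $\lambda$ be the uniform law on $S$. For $\omega\in\{-1,1\}^d$, put $\chi(j,b)=\omega_jb$ on $S$ and $\chi=0$ at the blank. The model indexed by $\omega$ has two types of sample.
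\begin{itemize}
\item With probability $1-q$, $Z$ is a uniform sign. A view is blank with probability $1-t$ and is otherwise drawn from $(1+Z\chi)\lambda$.
\item With probability $q$, $Z$ is a pair of independent uniform points of $\{\chi=1\}$ and $\{\chi=-1\}$. A view is one of these two points, chosen at random.
\end{itemize}
On $S\times S$ the law of two views is
$$
(1-q)t^2(1+\chi\otimes\chi)\,\lambda\otimes\lambda+{q\over2}(1-\chi\otimes\chi)\,\lambda\otimes\lambda+{q\over2}\lambda_{\rm diag},
$$
where $\lambda_{\rm diag}$ is uniform on the diagonal. The terms in $\chi$ cancel. If exactly one view is blank, the other has law $\lambda$. So the law of two views does not depend on $\omega$.

We have $P(S)=(1-q)t(1+2t)\ge t$. In any task, the first type of sample contributes a function in ${\rm span}\{1,\bI_S,\chi\}$. The second type contributes a function that is supported on $S$ and bounded by $q/P(S)$. Hence $\delta_3^2\le q^2/P(S)\le4t^3=4/s$, and Theorem~\ref{thm:hellinger} gives $r_2^\ast(s)\le Cs^{-1/2}$.

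Now take $g=Z$ on the first type and $g=0$ on the second. The resulting task is $\eta_\omega=\chi/(1+2t)$, and $\|\eta_\omega\|^2\ge t/9$. For uniform $\omega$ its law is symmetric. Moreover $|\langle\eta_\omega,\eta_{\omega'}\rangle|\le|\omega^T\omega'|/d$, which is bounded and tends to zero in probability as $d\to\infty$. For large $d$, Lemma~\ref{lm:mixture} shows that every test fails against some $\eta_\omega$. \qed

\subsection{Proof of Theorem~\ref{thm:sdp}}

The algorithm is invariant under translations of $\psi$, so assume $\EE\psi(X)=0$. Define the compact convex sets
$$
\Gcal=\{\EE(g(Z)\psi(X)):|g|\le1\},\qquad \hat\Gcal=\{\Psi^Tg:g\in[-1,1]^m\},
$$
and let $\Delta$ be their Hausdorff distance.

\paragraph{Step 1: the size of $\Delta$} In terms of support functions,
$$
\Delta=\sup_{|u|\le1}\left|{1\over m}\sum_i|u^T(\bar\psi_i-\bar\psi)|-\EE\left|u^T\EE(\psi(X)|Z)\right|\right|.
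$$
Put $v=\EE|\bar\psi_1|^2\le K_\psi+d/n$. Removing $\bar\psi$ costs at most $\EE|\bar\psi|\le\sqrt{v/m}$ in expectation. Symmetrization and contraction \citep[Chapter 11]{blm} give
$$
\EE\sup_{|u|\le1}\left|{1\over m}\sum_i|u^T\bar\psi_i|-\EE|u^T\bar\psi_1|\right|\le4\sqrt{v/m}.
$$
Finally, $\EE|u^T(\bar\psi_1-\EE(\bar\psi_1|Z_1))|\le1/\sqrt n$ by conditional independence of the views. Adding the three terms proves the bound on $\EE\Delta$.

\paragraph{Step 2: the value of the program} The map $Lf=\EE(f(X)\psi(X))$ has norm at most one, and $L\Ecal\subset\Gcal\subset2L\Ecal$. Let $M$ be the projection onto $LV_s$ and write $R=R(s)$. By \eqref{eq:Vs}, $\|M\|_F/s\le R^2$ and $|(I-M)y|\le2R+\Delta$ for all $y\in\hat\Gcal$. The matrix form of the little Grothendieck theorem shows that the optimal value $\hat v$ satisfies
$$
\hat v\le{\pi\over2}(2R+\Delta)^2+R^2.
$$

\paragraph{Step 3: the power of the test} For $y=\Psi^Tg\in\hat\Gcal$ we have $y^T(I-\hat M)y\le g^T\hat Wg\le\tr\hat W\le\hat v$. Every task therefore satisfies $|(I-\hat M)^{1/2}L\eta|\le\sqrt{\hat v}+\Delta$. Assumption~\ref{ap:features} gives $|L\eta|^2\ge(\|\eta\|^2-a_\psi^2)/2$. In Lemma~\ref{lm:power} with $\varphi=\hat M^{1/2}\psi$, we thus have
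$$
|\mu|^2\ge{\|\eta\|^2-a_\psi^2\over2}-(\sqrt{\hat v}+\Delta)^2,\qquad \|\Gamma\|_F\le\|\hat M\|_F\le s\hat v.
$$
It follows that $r_2(\hat D)^2\le C(a_\psi^2+\hat v+\Delta^2)$. Step 2 and the lower bound of Theorem~\ref{thm:hellinger} complete the proof. \qed

\subsection{Lemmas}
\label{sc:lemma}

The first lemma combines the variance calculation of \citet{chenqin} with the two-moment analysis of permutation tests of \citet{kim}.

\begin{lemma}
\label{lm:power}
There is a constant $C_0$, depending only on $\epsilon$, with the following property. Let $D(x,x')=|\varphi(x)-\varphi(x')|^2$, $\Gamma=\Cov_P(\varphi)$, $\eta\in\Ecal$ and $\mu=\int\eta\varphi\,dP$. If $\mu\ne0$ and $|\mu|^2\ge C_0\|\Gamma\|_F/s$, then the energy test has type II error at most $\epsilon/2$ under $\eta$.
\end{lemma}

\begin{proof}
Center $\varphi$ under $P$. Since $|\mu|^2\le\|\Gamma\|_F$, the hypothesis forces $s\ge C_0$, and we take $C_0\ge8$. With probability at least $1-4/s$ both groups have size at least $s/4$. Condition on such labels. In this proof $C$ is universal.

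Put $k_{ij}=\varphi(X_i)^T\varphi(X_j)$. For $i\ne j$, let $w_{ij}=1/(s_\pm(s_\pm-1))$ within a group and $w_{ij}=-1/(s_+s_-)$ across groups. Then $|w_{ij}|\le32/s^2$ and $\sum_{j\ne i}w_{ij}=0$, so $E(D)=2S$ with $S=\sum_{i\ne j}w_{ij}k_{ij}$.

Write $\varphi(X_i)=Y_i\mu+e_i$. The $e_i$ are independent and centered. Because $1\pm\eta\le2$, the second moment matrices of $\varphi(X_i)$ and $e_i$ are at most $2\Gamma$. We have
$$
S=4|\mu|^2+4\sum_i{Y_i\,\mu^Te_i\over s_{Y_i}}+\sum_{i\ne j}w_{ij}e_i^Te_j,
$$
and so ${\rm Var}(S)\le C(|\mu|^2\|\Gamma\|_F/s+\|\Gamma\|_F^2/s^2)$. Thus $S\ge2|\mu|^2$ with probability at least $1-C/C_0$.

Let $\tilde w$ be the weights after a uniformly random permutation, and put $a=\EE\tilde w_{12}^2$. The zero row sums imply
$$
\EE\tilde w_{12}\tilde w_{13}=-{a\over s-2},\qquad \EE\tilde w_{12}\tilde w_{34}={2a\over(s-2)(s-3)}.
$$
Expand the square of the permuted statistic and use $2|k_{ij}k_{i'j'}|\le k_{ij}^2+k_{i'j'}^2$. Given the data, its second moment is at most $\Lambda=8a\sum_{i\ne j}k_{ij}^2$, and $\EE\Lambda\le C\|\Gamma\|_F^2/s^2$. When $S\ge2|\mu|^2$, the $p$-value is at most $\Lambda/(4|\mu|^4)$. By Markov's inequality this exceeds $\epsilon/2$ with probability at most $C/(\epsilon C_0^2)$. The three failure probabilities sum to at most $\epsilon/2$ when $C_0$ is large.
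\end{proof}

The next lemma is a form of the second moment method \citep{ingster}. For $|\zeta|\le1$, let $\PP_\zeta$ be the law of $s$ labeled observations with $X\sim P$ and $\EE(Y|X)=\zeta(X)$.

\begin{lemma}
\label{lm:mixture}
Let $\zeta$ be a random function with $|\zeta|\le1$. Let $\Acal$ be an event of positive probability, given which $\zeta$ and $-\zeta$ have the same law. Suppose that
$$
\PP(\Acal)^{-2}\,\EE\left[(\cosh(s\langle\zeta,\zeta'\rangle)-1)\bI_\Acal\bI_{\Acal'}\right]\le(1-\epsilon)^2.
$$
Then every test satisfies $\PP_0(\phi=1)+\EE[\PP_\zeta(\phi=0)\,|\,\Acal]>\epsilon$.
\end{lemma}

\begin{proof}
The likelihood ratio of $\PP_\zeta$ to $\PP_0$ is $\prod_i(1+Y_i\zeta(X_i))$. The null expectation of a product of two such ratios is $(1+\langle\zeta,\zeta'\rangle)^s\le\exp(s\langle\zeta,\zeta'\rangle)$. Average over $\zeta$ and $\zeta'$ given $\Acal\cap\Acal'$. By symmetry the exponential may be replaced by $\cosh$. So the $\chi^2$ divergence of the mixture from $\PP_0$ is at most $(1-\epsilon)^2$, and their total variation distance is at most $(1-\epsilon)/2$.
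\end{proof}

The last lemma uses the position of \citet{lewis} and the volume bound for zonoids of \citet{ball}. We include the short argument.

\begin{lemma}
\label{lm:zonotope}
Let finitely many vectors $a_i$ span $\RR^N$, and let $\Kcal=\{\sum_it_ia_i:|t_i|\le1\}$. There is a positive definite $A$ such that $\Kcal\subset A\BB$ and $\PP(A\gamma/\sqrt N\in\Kcal)\ge e^{-N}$.
\end{lemma}

\begin{proof}
Discard the zero vectors. The function $L\mapsto\sum_i|La_i|$ is a norm, so it attains its minimum on $\{\det L=1\}$. By polar decomposition we may take the minimizer to be positive definite. Put $b_i=La_i$. The first-order condition says that $\sum_ib_ib_i^T/|b_i|$ is a multiple of the identity, and we rescale $L$ so that it equals $I_N$.

Taking traces gives $\sum_i|b_i|=N$. By the Cauchy--Schwarz inequality, $\sum_i|b_i^Tu|\le\sqrt N|u|$ for every $u$, so $L\Kcal\subset\sqrt N\BB$. For a set $S$ of $N$ indices, let $b_S$ be the matrix with columns $b_i$, $i\in S$. The volume formula for a sum of segments, Hadamard's inequality and the Cauchy--Binet formula give
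$$
\vol(L\Kcal)=2^N\sum_S|\det b_S|\ge2^N\sum_S{(\det b_S)^2\over\prod_{i\in S}|b_i|}=2^N.
$$
Hence $\PP(\gamma\in L\Kcal)\ge2^N(2\pi e)^{-N/2}\ge e^{-N}$. Take $A=\sqrt NL^{-1}$.
\end{proof}

\end{document}
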